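# Deterministic Partitioning for Differential Privacy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Frameworks such as PINQ charge queries on a partitioned dataset according to the stability of the partitioning operator. Cutting a sorted dataset into $k$ parts of prescribed proportions has stability linear in $k$, because one insertion can push a record across every boundary. We show that this cascade can be avoided without randomness. For any proportions, we give an explicit deterministic method that splits any set of records from a universe of size $U$ into $k$ parts, each within one record of its share, with stability $O(\log k\,(\log k+\log^* U))$. The bound does not depend on the size of the dataset. The iterated logarithm is necessary: if part sizes must differ by at most one, the stability is at least $\min\{k,\log^*U-\log^*k-2\}$. As a corollary, memoryless assignment of $w$ workers to $t$ tasks has switching cost $O(\log w\,(\log w+\log^* t))$. This improves the $O(\log w\log(wt))$ bound of Berger et al. and closes their gap in the dependence on $t$ up to a factor $O(\log w)$ and an additive $O(\log^2 w)$.**

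## 1. Introduction

Partitioning divides a dataset into disjoint parts that can be analysed separately. A privacy-preserving analysis places three demands on it.

- **Size-driven.** Cross-validation folds and the shards of a distributed computation should have prescribed relative sizes, even though the size of the dataset is private.
- **Budget-driven.** Parallel $\epsilon$-differentially private queries on the parts cost $\epsilon$ times the stability of the partition. A framework such as PINQ [12] needs a bound on this factor that holds for every dataset.
- **Audit-driven.** A split should be reproducible from the data alone, and its privacy should not depend on keeping a random seed secret.

Ebadi, Antignac and Sands [7] asked whether data of unknown size can be split in known proportions while keeping the benefit of parallel composition. They also asked whether randomness significantly improves on deterministic operators. Their analysis concerns two parts, where cutting the sorted data already has stability 3.

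With $k$ parts the question changes. A secret shuffle still costs a factor of at most 3, whereas sorting costs up to $2k-1$. The assignment functions of Berger et al. [4] give the deterministic bound $O(\log N\log(NU))$ for datasets of at most $N$ records from a universe of size $U$. That bound grows with the dataset and is linear in the length of a record.

This paper removes the dependence on $N$ and reduces the dependence on $U$ to $\log^*U$. We construct a deterministic method of stability
$$O\big(\log k\,(\log k+\log^*U)\big)$$
for all proportions and all dataset sizes (Section 4). For equal parts, an adaptation of the Ramsey argument of [4] gives a lower bound (Section 3). When $\log^*U\ge\log k$, the two bounds show that the optimal stability for equal parts is $\min\{k,\log^*U\}$ up to a factor $O(\log k)$. We begin with the necessary terminology (Section 2).

## 2. Preliminaries

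Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The number of logarithms needed to bring $x$ down to at most 1 is $\log^*x$. Records are $\ell$-bit strings with $\ell\ge1$, and a dataset is any set of records. Throughout, $U=2^\ell$ and $h=\log^*U$.

**Differential Privacy.** As in [7], two datasets are neighbours if one is obtained from the other by adding a record. A mechanism is $\epsilon$-differentially private if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbours.

**Partitioning.** Fix $k\ge2$ and positive proportions $p_1,\dots,p_k$ with sum 1.

**Definition 1** (Schedule). *A schedule is a sequence $\pi(1),\pi(2),\dots$ in $[k]$ whose counts $t_i(n)=|\{s\le n:\pi(s)=i\}|$ satisfy $|t_i(n)-p_in|\le1$ for all $i$ and $n$. A partitioning method for $\pi$ splits each dataset $D$ into parts $D_1,\dots,D_k$ with $|D_i|=t_i(|D|)$.*

Schedules exist for all proportions [15]. For equal proportions we use round robin, so that sizes differ by at most one.

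**Definition 2** (Cost and stability). *A labelling gives, for each dataset $D$, a function $f_D$ on $D$. It has cost at most $c$ if, whenever $x\notin D$, the functions $f_D$ and $f_{D\cup\{x\}}$ disagree on at most $c$ records of $D$. The stability of a deterministic partitioning method is the maximum of $\sum_i|D_i\,\Delta\,D_i'|$ over neighbours $D,D'$.*

A partitioning method labels each record with its part. If its exact cost is $c$, its stability is $2c+1$.

**Proposition 2.1.** *Let a deterministic partitioning method have stability $s$. Running an $\epsilon$-differentially private query on each part is $s\epsilon$-differentially private, and for some queries no smaller parameter holds.*

*Proof.* The first claim is group privacy in each part. For the second, take neighbours $D,D'$ attaining $s$. Let query $i$, on input $K$, return $|K\,\Delta\,D_i|$ plus Laplace noise of scale $1/\epsilon$. The two joint densities are continuous and have ratio $e^{s\epsilon}$ at the origin. □

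Lower bounds on stability therefore also apply to methods with a published finite seed, since privacy must then hold for each value of the seed.

## 3. Partitioning in PINQ

**Take and Skip.** The natural deterministic method sorts the records and cuts the list with `Take` and `Skip`.

**Proposition 3.1.** *For every schedule, cutting the sorted list has cost at most $k-1$.*

*Proof.* For each $i<k$, the old records in the first $i$ parts form an initial segment of the sorted list. An insertion changes its length by at most one. A record changes part only by entering or leaving one of these segments. □

**Secret coins.** Shuffle the dataset uniformly and send position $s$ to part $\pi(s)$. In the recursive shuffle of [7, Algorithm 2], a new record takes a random position and the displaced record moves to the end. This couples the partitions of neighbours at distance at most 3, so parallel queries cost at most $3\epsilon$ for every $k$.

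**The limit of determinism.** No constant bound is possible without secret coins.

**Theorem 3.2.** *Every deterministic method that splits all datasets into $k$ parts whose sizes differ by at most one has stability at least*
$$\min\{k,\ \log^*U-\log^*k-2\}.$$

The proof, in Appendix A, adapts [4, Theorem 3]. It shows that sorting is within a factor 2 of optimal once $U$ is a tower of height somewhat above $k$. The next section shows that a universe of nearly that size is needed to make sorting optimal.

## 4. Stable Partitioning

**Theorem 4.1.** *For every $k\ge2$, every $U=2^\ell$ and every schedule, there is a deterministic partitioning method of stability*
$$O\big(\min\{k,\ \log k\,(\log k+\log^*U)\}\big)$$
*on all datasets. If $h<k$, its cost can be taken to be at most*
$$(j+1)h+4j(4j+1)+10\log k+25,\qquad j=3\lceil\log k\rceil+6 .$$
*Given the proportions and the schedule, it runs in time polynomial in $|D|$, $\ell$ and $k$.*

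The construction answers four questions in turn.

1) How can many transformations be chained without multiplying their stabilities?
2) How can an arbitrarily large dataset be divided into few groups, each with short labels?
3) How can the records of a group be numbered stably?
4) How can nearly correct part sizes be made exact?

### 4.1. From Records to Tokens

The usual composition rule multiplies stabilities, because each changed record is a new change for the next operator. We avoid this by passing only labels to the next operator, and by making the set of labels grow monotonically.

**Definition 3** (Relabelling). *A relabelling is a labelling in which every $f_D$ is injective and $f_D(D)\subseteq f_{D'}(D')$ whenever $D\subseteq D'$. Its labels are called tokens. An index is a relabelling with $f_D(D)=[|D|]$.*

An insertion creates exactly one new token, although old records may exchange their tokens.

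**Lemma 4.2** (Additive composition). *Let $f$ be a relabelling of cost $c$, and let $g$ be a labelling of cost $c'$ on the token sets of $f$. Then $g_{f_D(D)}\circ f_D$ has cost at most $c+c'$. It is a relabelling if $g$ is.*

*Proof.* An insertion adds one token, so $g$ changes on at most $c'$ old tokens. A record whose final label changes either changed its token or held one of those tokens. By injectivity there are at most $c+c'$ such records. Injectivity and nesting of images are preserved by composition. □

### 4.2. Grouping

Fix an integer $j\ge1$. View the records as leaves of the binary tree of prefixes. Each record climbs towards the root carrying a set of depths, initially empty. When two equal labels meet, one of them records the depth of the meeting. If that label already has $j$ entries, its record stops there instead.

**Algorithm 1** One round of grouping

```
give every record the label ∅
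for d ← ℓ down to 1 do
    for each prefix v of length d−1 do
        records arriving from child v0 continue with their labels
        for each record arriving from child v1, with label P, do
            if no record from v0 has label P then
                it continues with label P
            else if |P| < j then
                it continues with label P ∪ {d}
            else
                it stops, with token (v, P)
each record leaving the root with label P gets token (⊤, P)
```

The first component of a token is its *group*.

**Lemma 4.3.** *Algorithm 1 is a relabelling of cost at most $j+1$. A dataset of $n\ge1$ records occupies at most $\max\{1,n/2^j\}$ groups.*

The stopping rule does two jobs. It limits the number of collisions caused by an insertion, however large the dataset. It also applies only at nodes with at least $2^j$ records under each child, and such nodes are rare. The proof is in Appendix B.1.

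A label $P$ needs only about $j\log(\ell/j)$ bits. We can therefore repeat the algorithm inside each group, on exponentially shorter strings.

**Theorem 4.4.** *For every $j\ge1$ there is a relabelling of cost at most $(j+1)h$ whose tokens are pairs $(g,y)$ with $y\in\{0,1\}^{4j}$. For a dataset of $n$ records, the number $G$ of occupied groups $g$ satisfies $G\le1+hn/2^j$. Moreover, $G\le1$ if $n<2^{j+1}$.*

The proof is in Appendix B.2.

### 4.3. Numbering a Group

**Lemma 4.5.** *Subsets of $\{0,1\}^m$ have an explicit index of cost at most $m(m+1)$.*

The index merges the numberings of sibling subtrees, as described in Appendix B.3. Apply it with $m=4j$ inside each group of Theorem 4.4. By Lemma 4.2 we obtain a relabelling of cost at most
$$(j+1)h+4j(4j+1). \tag{1}$$
Its tokens form *numbered groups*: a group $g$ of size $n_g$ has tokens $(g,1),\dots,(g,n_g)$.

### 4.4. Exact Sizes

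Sending token $(g,s)$ to part $\pi(s)$ gives each part the right size up to $O(G)$. We correct the errors by transfers along a tree of bounded degree and logarithmic depth. When groups are few, each part can supply its transfers from its own tokens, so no token is forwarded twice.

**Lemma 4.6.** *Consider sets of $n$ tokens forming $G$ numbered groups, with $G\le1$ or $n\ge64k^2G$. For every schedule, these sets have a partitioning method of cost at most $10\log k+25$.*

The proof is in Appendix B.4.

*Proof of Theorem 4.1.* If $h\ge k$, use Proposition 3.1. Otherwise take $j=3\lceil\log k\rceil+6$, so that $2^j\ge64k^3$. If $G\ge2$, Theorem 4.4 gives $n\ge2^{j+1}$, and hence
$$G\le\frac{(h+1)n}{2^j}\le\frac{n}{64k^2}.$$
Thus Lemma 4.6 applies to every token set produced in Section 4.3. By Lemma 4.2 its cost adds to (1). Choosing between this method and sorting, according to which bound is smaller, gives the stated minimum.

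Only prefixes of actual records need to be visited, and subsets can be encoded by their rank using binomial coefficients. Every step therefore takes polynomial time. □

The term $4j(4j+1)$ comes only from indexing a universe of size $k^{O(1)}$. Any better index for such a universe can be substituted without changing the rest.

### 4.5. Batches and Assignments

**Fixed-size batches.** Sometimes the size of a part is prescribed instead of the number of parts.

**Corollary 4.7.** *Let $b\ge2$, $0<\eta<1$ and $j=\lceil\log(bh/\eta)\rceil$. There is a deterministic labelling of cost $O(j(j+h))$ that divides every dataset $D$ into batches of at most $b$ records. All but $b+\eta|D|$ records lie in batches of exactly $b$.*

*Proof.* Put token $(g,s)$ in batch $(g,\lceil s/b\rceil)$. Each group has at most one incomplete batch, so the claims follow from (1) and Theorem 4.4. □

**Worker-task assignment.** A memoryless assignment maps each multiset of $w$ tasks from $[t]$ to an assignment of $w$ workers to those tasks. Its switching cost is the largest number of workers reassigned when one task is replaced [4], [13].

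**Corollary 4.8.** *For $w\ge2$ there is an explicit memoryless assignment with switching cost $O(\log w\,(\log w+\log^*t))$.*

*Proof.* Number the copies of each task to obtain a subset of $[t]\times[w]$, as in [4, Lemma 5]. Apply Theorem 4.1 with $k=w$ and round robin. Each part contains one task, which goes to the corresponding worker. Replacing a task is a deletion followed by an insertion, so a method of cost $c$ reassigns at most $2c+1$ workers. Finally, $\log^*(tw)\le\log^*t+\log^*w+O(1)$. □

Berger et al. show that switching cost $w$ is unavoidable once $t$ is a tower of height $O(w)$. Their upper bound rules this out only for $t$ up to $2^{\Theta(w/\log w)}$. Corollary 4.8 rules it out up to towers of height $\Theta(w/\log w)$.

## 5. Related work

Stability-based accounting is due to McSherry [12], and its extension to randomised sampling and partitioning is the subject of [7]. Cohen et al. [5] avoid cascading changes between successive slices of a dataset by using secret, noisy slice sizes under approximate differential privacy.

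The closest work is on worker-task assignment, introduced by Su et al. [13] and studied by Su and Wein [14]. Berger et al. [4] prove a non-explicit upper bound of $O(\log w\log(wt))$ and an explicit one of $\mathrm{polylog}(wt)$. They point out the remaining gap between $\log^*t$ and $\mathrm{polylog}\,t$. Our lower bound follows their argument. Appendix B.3 borrows their technique of matching in rounds while the unmatched sets stay close, with residues in place of hash functions. Kuszmaul [10] proves a nearly logarithmic lower bound in $w$, which we do not use. Bender et al. [3] study history-independent load balancing with random hash functions and expected recourse.

Without its stopping rule, Algorithm 1 is the down-shift of extremal set theory [1], [9], in the recursive form associated with order shattering [2]. Repeatedly replacing strings by bit positions is the idea behind deterministic coin tossing [6]. The new ingredients are the stopping rule and the use of monotone token sets to make the costs of the rounds add.

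## 6. Conclusion

A dataset of any size can be split deterministically into $k$ parts of prescribed proportions with stability $O(\log k\,(\log k+\log^*U))$. For equal parts, dependence on $\log^*U$ is unavoidable until it reaches the order of $k$. The advantage of secret coins is thus unbounded, but it is only polylogarithmic in $k$ whenever $\log^*U$ is.

The bounds do not match exactly. We have not determined whether the factor $\log k$ multiplying $\log^*U$ is necessary, and we do not claim that the additive $\log^2k$ is optimal. The constants are also large: the stated bound beats that of sorting only when $k$ is in the tens of thousands.

## Appendix A. The Lower Bound

*Proof of Theorem 3.2.* Put $E_0(q)=q$ and $E_{r+1}(q)=2^{E_r(q)}$. We first recall the standard bound for shift graphs [8], [11]. Suppose the increasing $m$-tuples of a $U$-element ordered set are coloured with $q$ colours, and that $(x_1,\dots,x_m)$ and $(x_2,\dots,x_{m+1})$ always have different colours. Then $U\le E_{m-1}(q)$.

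For $m=1$ this is immediate. For $m>1$, colour each $(m-1)$-tuple by the set of colours of its extensions to the right. The colour of $(x_1,\dots,x_m)$ belongs to the set of $(x_1,\dots,x_{m-1})$ but not to that of $(x_2,\dots,x_m)$. The new colouring thus has the same property and at most $2^q$ colours, so induction applies.

Now let $m=\min\{k,h-\log^*k-2\}$. We may assume $m\ge2$. Since $k^m\le2^{2^k}$,
$$\log^*E_{m-1}(k^m)\le m+1+\log^*k<h,$$
and so $U>E_{m-1}(k^m)$.

Colour each increasing $m$-tuple by the vector of parts that the method assigns to its records. There are $x_1<\dots<x_{m+1}$ such that $A=\{x_1,\dots,x_m\}$ and $B=\{x_2,\dots,x_{m+1}\}$ receive the same vector $(\lambda_1,\dots,\lambda_m)$. Its entries are distinct, because $m\le k$ and part sizes differ by at most one.

For $2\le i\le m$, record $x_i$ lies in part $\lambda_i$ in $A$ and in part $\lambda_{i-1}$ in $B$. Hence one of the two insertions into $A\cap B$ moves at least $(m-1)/2$ records. The stability is at least $m$. □

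## Appendix B. The Construction

### B.1. One Round of Grouping

*Proof of Lemma 4.3.* Let $F_v$ be the set of labels leaving node $v$, and let $Z_v$ be the set of labels stopping there. At a leaf, $F_v=\{\emptyset\}$ if $v\in D$, and $F_v$ is empty otherwise. At a prefix $v$ of length $d-1$, put $I_v=F_{v0}\cap F_{v1}$. Then
$$F_v=F_{v0}\cup F_{v1}\cup\{P\cup\{d\}:P\in I_v,\ |P|<j\},\qquad Z_v=\{P\in I_v:|P|=j\}.$$
Labels arriving at $v$ contain only depths greater than $d$. By induction, the records leaving a node carry distinct labels, as do those stopping at it. The labelling is therefore injective.

*Effect of an insertion.* Add a record $x$. Only nodes above $x$ can be affected, and the leaf $x$ gains the label $\emptyset$. Suppose that one child of $v$ gains exactly one label $P$. There are three cases.

- If $P$ is absent from the other child, then $F_v$ gains exactly $P$. Every old arriving label is treated as before.
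- If $P$ is present in the other child and $|P|<j$, then $F_v$ gains exactly $P\cup\{d\}$.
- If $P$ is present in the other child and $|P|=j$, then $Z_v$ gains exactly $P$ and $F_v$ is unchanged. All higher nodes treat their arriving labels as before.

It follows that the token set gains one token and loses none.

In the last two cases, the only old arrival that can be treated differently is label $P$ from child $v1$. The second case enlarges the new label, so it occurs at most $j$ times. The third occurs at most once.

Consider an old record whose token changes, and the first node at which its two trajectories diverge. It reaches that node with the same label in both runs, so it is one of the at most $j+1$ exceptional arrivals. Each arrival corresponds to one record in the run on $D$. The cost is therefore at most $j+1$.

*Number of groups.* Each $F_v$ is closed under taking subsets. This holds at leaves. At an internal node, $F_{v0}\cup F_{v1}$ and $I_v$ are closed by induction. If $Q\subseteq P\cup\{d\}$ with $P\in I_v$ and $|P|<j$, then $Q\setminus\{d\}$ belongs to $I_v$ and has size below $j$. Hence $Q\in F_v$.

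If $Z_v$ is nonempty, both $F_{v0}$ and $F_{v1}$ contain all subsets of some $j$-element set. Both children then have at least $2^j$ records beneath them. Call any node with this last property a *fork*.

A subtree with $s$ records has at most $\max\{0,s/2^j-1\}$ forks, by induction. If its root is a fork whose children hold $a$ and $b$ records, the count is at most
$$1+(a/2^j-1)+(b/2^j-1)=s/2^j-1.$$
Otherwise at most one child contains forks. Adding the group $\top$ gives the claim. □

### B.2. Iterating the Rounds

*Proof of Theorem 4.4.* Start with one group, and pad the records to $\kappa j$ bits, where $\kappa=\lceil\ell/j\rceil$. While $\kappa>4$, apply Algorithm 1 separately inside each group, and append the new group name to the old one.

There are at most $(e\kappa)^j$ subsets of $[\kappa j]$ of size at most $j$. A fixed injective encoding therefore writes the new labels with $\kappa'j$ bits, where $\kappa'=\lceil\log(e\kappa)\rceil$. When $\kappa\le4$, stop and pad to $4j$ bits.

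To count rounds, put $T_0=1$ and $T_{i+1}=2^{T_i}$. If $\kappa\le T_i+4$ with $i\ge2$, then $\kappa\le2T_i$, and so $\kappa'\le T_{i-1}+3$. Starting from $\kappa\le T_i$, we reach $\kappa\le5$ within $i-1$ rounds. One more round gives $\kappa\le4$. There are thus at most $\log^*\kappa\le h$ rounds.

A new token affects only its own group, so each round is a relabelling of cost at most $j+1$. Lemma 4.2 bounds the total cost by $(j+1)h$.

By Lemma 4.3, a group of size $s$ becomes at most $1+s/2^j$ groups. Each round therefore adds at most $n/2^j$ groups. If $n<2^{j+1}$, no round splits the single group. □

### B.3. An Index for a Small Universe

*Proof of Lemma 4.5.* We first construct bijections $[a]\sqcup[b]\to[a+b]$ for $a\ge0$ and $0\le b\le2^r$. Increasing $a$ or $b$ by one will change the images of at most $2(r+1)$ old elements.

*The merge.* Map $[a]$ identically. It remains to match the *red* elements $1,\dots,b$ to the *blue* elements $a+1,\dots,a+b$. For $i=r,r-1,\dots,0$, match an unmatched red element to an unmatched blue element whenever they are congruent modulo $2^i$.

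Before round $i$, the unmatched elements of each colour have distinct residues modulo $2^i$, forming a cyclic interval. This holds for $i=r$. Suppose it holds for $i$, with intervals $A$ and $B$, which have equal length.

The residues left after the round are $A\setminus B$ and $B\setminus A$. The difference of two cyclic intervals of equal length is a cyclic interval. These two differences are disjoint and equally large, so each has size at most $2^{i-1}$. For $i\ge1$ they project injectively to intervals modulo $2^{i-1}$, which preserves the invariant. For $i=0$ they are empty, so the matching is complete.

*Stability of the merge.* Increasing $a$ or $b$ changes the set of coloured elements by a symmetric difference of at most two. No round increases this difference.

To see this, let $X$ and $X'$ be the contents of one residue class in the two runs. Each has at most one element of each colour. If both are red-blue pairs, both disappear. If neither is a pair, both remain. If only $X$ is a pair, the remaining difference is $|X'|\le1\le|X\,\Delta\,X'|$, and the opposite case is symmetric.

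Thus at most two residue classes differ in each round. At most two pairs made in that round of the first run are missing from that round of the second. Over all rounds, at most $2(r+1)$ red elements change partner.

*The index.* Number a record at a leaf by 1. At a node of height $i$, combine the indices of the two children using the merge with $r=i-1$. An insertion affects only one child, so Lemma 4.2 shows that the cost grows by at most $2i$. The total is at most $\sum_{i=1}^m2i=m(m+1)$. □

### B.4. Correcting the Sizes

*Proof of Lemma 4.6.* We refine the parts, arrange them in a tree, and move the surpluses along its edges.

*Refining the schedule.* Divide part $i$ into $m_i=\lceil kp_i\rceil$ *cells*, each with proportion $q=p_i/m_i\le1/k$. There are fewer than $2k$ cells. Distribute the successive occurrences of $i$ in $\pi$ among its cells by round robin. This gives a sequence $\pi'$ of cells whose counts satisfy
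$$|t'_v(n)-q_vn|\le2 .$$
It suffices to give each cell $v$ exactly $t'_v(n)$ tokens.

*The tree.* Call a cell *heavy* if $q_v\ge1/(2k)$, and *light* otherwise. If $m_i\ge2$, then $m_i<2kp_i$, so the cells of part $i$ are heavy. There are therefore at most $k$ light cells, of total proportion below $1/2$. Since every $q_v\le1/k$, more than $k/2$ cells are heavy.

Arrange the heavy cells in a binary tree of minimum depth. Attach the light cells as leaves, at most two to each heavy cell. This fixed tree has degree at most 5 and diameter at most $2\log k+4$.

*The transfers.* Let $C_v=\{(g,s):\pi'(s)=v\}$ be the tokens provisionally placed in cell $v$. Its surplus is $e_v=|C_v|-t'_v(n)$, and the surpluses sum to zero. For adjacent cells $v,w$, let $o_{vw}$ be the positive part of the total surplus on $v$'s side of the edge.

Fix an order on all possible tokens and an order $w_1,w_2,\dots$ on the neighbours of $v$. Cell $v$ sends the first $o_{vw_1}$ tokens of $C_v$ to $w_1$, the next $o_{vw_2}$ to $w_2$, and so on. Its net outflow is $e_v$, so it ends with $t'_v(n)$ tokens, provided that $C_v$ is large enough to supply the transfers.

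*Feasibility.* If $G\le1$, all surpluses are zero. Otherwise $G\ge2$ and $n\ge64k^2G$. Summing the discrepancy bound over the groups gives $\big||C_v|-q_vn\big|\le2G$, and hence $|e_v|\le2G+2\le3G$. Each edge thus carries at most $6kG$ tokens.

A heavy cell sends at most $30kG$ tokens, while
$$|C_v|\ge\frac n{2k}-2G\ge32kG-2G\ge30kG .$$
A light cell is a leaf, so it sends $\max\{0,e_v\}\le|C_v|$ tokens. All transfers are feasible.

*Cost.* Adding a token enlarges one set $C_u$ and raises the target of one cell $u'$. The transfers change only along the path from $u$ to $u'$. On each edge of that path, exactly one of the two values $o_{vw},o_{wv}$ changes, and it changes by one.

Destinations within $C_v$ are determined by at most five cuts, placed at the partial sums of the $o_{vw}$. An old token changes destination only if a cut passes over it. Each unit change in a transfer moves at most five cuts by one position. The new token shifts each of the at most five cuts in $C_u$ by at most one further position relative to the old tokens. The cost is therefore at most
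$$5(2\log k+4)+5=10\log k+25. \qquad\square$$
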